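# A Short Proof of the Regret Bound for Social Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social Bayesian Optimization (SBO), due to Adachi et al. (2025), searches for a group's best option using cheap public votes, which social influence distorts, and costly private votes, which it does not. Their main theorem bounds the regret and the number of private votes under three voting schemes. We give a short, self-contained proof for the same algorithm and confidence radii. Voting noise enters the log-likelihood through a single Hilbert-space martingale, and the radius of SBO already dominates its contribution. One inequality therefore shows both that the confidence sets contain the truth and that they are narrow. No covering argument or self-normalized concentration is needed. We also replace an incorrect matrix estimate in the original analysis of public voting.

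## 1 Introduction

A group usually has to learn what its members want before it can agree on anything. Suppose an office must set its thermostat. A show of hands is quick, but junior staff may follow their manager. Asking each person alone is reliable but slow. SBO decides, round by round, which two settings to compare and whether a private vote is worth its cost. Theorem 3.5 of Adachi et al. (2025) bounds both the welfare lost and the private votes spent. Its proof faces three challenges.

**Challenge 1: Infinitely Many Candidate Utilities.** The likelihood must be controlled over a whole ball of functions. The existing proof uses a covering argument to show that the confidence set contains the truth. It then imports the duel-wise error theorem of Xu et al. (2024), which rests on a second covering argument. But the noise term is *linear* in the candidate function, so the norm of one random vector controls it over the whole ball.

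**Challenge 2: Nonlinear Aggregation.** Social utility sorts the agents before weighting them. The existing proof tracks the sorting permutations through four lemmas and a Lipschitz assumption on the weights. Writing social utility as a minimum of linear functions removes all of these.

**Challenge 3: Undoing Social Influence.** When only public votes are used, errors must be pulled back through the influence matrix $A$. The existing proof uses $\lVert A^{-1}\rVert\le n$ (their Lemma B.4), which fails for nearly singular $A$. Under the theorem's own hypotheses, however, the relevant error vector is nonnegative, so no inverse is needed.

**Our contributions** are as follows. **(1) A short proof.** All three bounds follow from one estimate on the sum of squared confidence widths. Everything is proved here, including the one concentration inequality we use. **(2) Fewer hypotheses.** We use neither the Lipschitz condition on the weights nor invertibility or identifiability of $A$. **(3) A repair.** Our public-voting bound has a constant that depends on a lower bound for the entries of $A$. We show that no constant uniform in $A$ is possible.

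## 2 Consensus from Pairwise Votes

There are $n$ agents and a set $\mathcal X$ of options. Agent $i$ has a kernel $k_i$ with $k_i(x,x)\le1$ and reproducing kernel Hilbert space (RKHS) $\mathcal H_i$. Put
$$\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_n,\qquad \mathcal B=\{g\in\mathcal H:\lVert g_i\rVert\le L\text{ for all }i\}.$$
We regard $g\in\mathcal H$ as a map $\mathcal X\to\mathbb R^n$, and give $\mathbb R^n$ the Euclidean norm. Round $t\le T$ compares $x_t$ with $x_{t-1}$. We write $\Delta_tg=g(x_t)-g(x_{t-1})$.

**Assumption 2.1 (Utilities and votes).** The true utility $u$ and the influenced utility $v$ lie in $\mathcal B$. A vote on $f\in\{u,v\}$ in round $t$ is a vector $y\in\{0,1\}^n$. Given everything observed before that vote, $y_i=1$ with probability $\sigma((\Delta_tf)_i)$, where $\sigma(z)=1/(1+e^{-z})$.

Votes on $u$ are *private* and votes on $v$ are *public*. Let $\mathcal Q^f$ be the set of rounds with a vote on $f$.

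### 2.1 Aggregating Utilities

Let $w_i\propto\rho^{i-1}$ with $0<\rho\le1$ and $\sum_iw_i=1$. The generalized Gini welfare of $z\in\mathbb R^n$ (Weymark, 1981) is $\mathcal A[z]=\sum_iw_iz_{(i)}$, where $z_{(1)}\le\dots\le z_{(n)}$. By the rearrangement inequality, $\mathcal A[z]=\min_\pi\sum_iw_{\pi(i)}z_i$ over permutations $\pi$. Hence
$$\lvert\mathcal A[z]-\mathcal A[z']\rvert\le\lVert w\rVert\,\lVert z-z'\rVert.\tag{1}$$
For a maximizer $x^\star$ of $\mathcal A[u(x)]$, the regret is $R_T=\sum_{t\le T}r_t$, where $r_t=\mathcal A[u(x^\star)]-\mathcal A[u(x_t)]$.

### 2.2 The Influence Model

We have $v=Au$, where $A$ is row-stochastic with positive entries. Let $\delta_A>0$ be a lower bound for these entries. Adachi et al. build such a bound into their graph prior as a fixed constant.

## 3 Regret and Cost of Dual Voting

### 3.1 Confidence Sets

Fix $\delta\in(0,1)$. Let $N$ be the covering number of $\mathcal B$ at scale $1/T$ in the supremum norm. The only property of $N$ that we use is $N\ge4$, which we assume. It holds once $T$ exceeds a constant, unless all utilities vanish, because $N\ge TL\sqrt{k_i(x,x)}$ for all $i$ and $x$.

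The $n$-agent radius of Adachi et al. (proof of their Lemma D.2, with $\epsilon=1/T$) is $\beta_0=0$ and
$$\beta_m=nL\sqrt{32m\Lambda_m}+\frac{c_0nm}{T},\qquad\Lambda_m=\log\frac{\pi^2m^2N}{6\delta},$$
where $c_0=1+2/(1+e^{-2L})\le3$. Note that $\Lambda_m\ge1$ for $m\ge1$, and that $\beta_m$ increases with $m$.

Suppose $m$ votes on $f$ were taken before round $t$. With $\psi(z)=\log(1+e^z)$, define
$$\ell_t^f(g)=\sum_{s\in\mathcal Q^f,\,s<t}\ \sum_{i=1}^n\Big[y^f_{s,i}(\Delta_sg)_i-\psi\big((\Delta_sg)_i\big)\Big],\qquad
\mathcal B_t^f=\Big\{g\in\mathcal B:\ell_t^f(g)\ge\sup_{\mathcal B}\ell_t^f-\beta_m\Big\}.$$

The algorithm works with sets $\mathcal C_t^u$ and $\mathcal C_t^v$. For private-only voting, $\mathcal C_t^f=\mathcal B_t^f$. Otherwise they are the two projections of
$$\{(g,g')\in\mathcal B_t^u\times\mathcal B_t^v:\ g'=\tilde Ag\text{ for some }\tilde A\in\mathfrak A\}.$$
Here $\mathfrak A=\{A\}$ for the oracle scheme, and $\mathfrak A$ is any set of matrices containing $A$ for dual voting. Dual voting may also use the unlinked sets $\mathcal C_t^f=\mathcal B_t^f$. In every case,
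$$\mathcal C_t^f\subseteq\mathcal B_t^f,\qquad\text{and}\qquad f\in\mathcal C_t^f\ \text{ whenever }u\in\mathcal B_t^u\text{ and }v\in\mathcal B_t^v.\tag{2}$$

These are the sets used in the original proof of the theorem. That proof also lists a constraint on the joint likelihood of $m$ private and $m'$ public votes. Its radius is at least $\beta_m+\beta_{m'}$, so the two separate constraints imply it.

### 3.2 The Algorithm

Start from any $x_0$. In round $t$:

1. Choose $(x_t,\hat u_t)$ to maximize $\mathcal A[g(x)]-\mathcal A[g(x_{t-1})]$ over $(x,g)\in\mathcal X\times\mathcal C_t^u$.
2. Compute the widths $W_t^f=\sup_{g,g'\in\mathcal C_t^f}\lVert\Delta_t(g-g')\rVert$.
3. Vote on $(x_t,x_{t-1})$ according to the scheme.
   - *Private only:* take a private vote.
   - *Oracle:* take a public vote.
   - *Dual voting* with decay rate $p\in(0,1)$: take a public vote, and also a private vote if $W_t^u\ge\max\{t^{-p},W_t^v\}$.

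As usual, maxima are taken to be attained and selected measurably. If a confidence set is empty, the algorithm may act arbitrarily.

### 3.3 Theoretical Guarantees

**Information gain.** Fix $\lambda>0$. For a kernel $k$, let $\gamma_T(k)$ be the supremum of $\frac12\log\det(I+K/\lambda)$ over sequences of at most $T$ pairs $(\xi_j,\xi_j')\in\mathcal X^2$, where $K_{jl}=k(\xi_j,\xi_l)+k(\xi_j',\xi_l')$. Put $\gamma_T=\max_i\gamma_T(k_i)$. Let $\Gamma_T$ be the sum of $\gamma_T(k)$ over the *distinct* kernels among $k_1,\dots,k_n$. Thus $\Gamma_T\le n\gamma_T$, and $\Gamma_T=\gamma_T$ for a shared kernel.

We keep Assumption E.7 of Adachi et al., with its strict inequalities weakened.

**Assumption 3.1 (One-sided errors).** For all $t\le T$, the vectors $a_t=\hat u_t(x_t)-u(x_t)$ and $b_t=u(x_{t-1})-\hat u_t(x_{t-1})$ have nonnegative coordinates.

We need this only on runs where the confidence sets contain the truth, which is the event on which Adachi et al. motivate it. If it is given a separate failure probability, that probability is added to $\delta$ below.

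**Theorem 3.2 (Regret and private votes).** *Under Assumptions 2.1 and 3.1, each scheme satisfies the bounds in Table 1 with probability at least $1-\delta$. Here*
$$H_T=\sqrt{C\beta_T\Gamma_TT},$$
*and $C,C'$ depend only on $L$ and $\lambda$. If also $\lVert a_t-b_t\rVert\ge\delta_u>0$ for all $t$, then $T^{4p}$ may be replaced by $\delta_u^{-4}$.*

**Table 1.** Upper bounds on regret and private votes.

| Scheme | Regret $R_T$ | Private votes $\lvert\mathcal Q^u\rvert$ |
|---|---|---|
| Private only | $\sqrt2\,\lVert w\rVert H_T$ | $T$ |
| Oracle | $\sqrt2\,\lVert w\rVert H_T/(\sqrt n\,\delta_A)$ | $0$ |
| Dual voting | $\sqrt2\,\lVert w\rVert\big(2H_T+T^{1-p}/(1-p)\big)$ | $C'n^2T^{4p}\Gamma_T^2\Lambda_T$ |

The complete proof is in Appendix A.

**Recovering the original theorem.** Theorem 3.5 of Adachi et al. uses a constant $L_{\mathcal A}\ge\sqrt n\lVert w\rVert$. Since $u$ and $v$ share their kernels and norm bound, its three regret bounds read
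$$O\big(L_{\mathcal A}\sqrt{\beta_T\gamma_TT}\big),\qquad O\big(nL_{\mathcal A}\sqrt{\beta_T\gamma_TT}\big),\qquad O\big(L_{\mathcal A}T^{1-q/4}+L_{\mathcal A}\sqrt{\beta_T\gamma_TT}\big).$$
The last comes with $O(T^q\gamma_T^2\log(TN/\delta))$ private votes, for $0<q<1$.

Table 1 gives all of these, because $\lVert w\rVert\sqrt{\Gamma_T}\le L_{\mathcal A}\sqrt{\gamma_T}$ and $\Lambda_T=O(\log(TN/\delta))$. The original vote count suppresses its dependence on $n$, which we display. Two further points need comment.

- *The decay rate.* Their pseudocode has threshold $t^{-q}$, but their appendix reaches the stated exponents only for threshold $t^{-q/4}$. We cover both. For $p=q/4$, substitute in Table 1. For $p=q$, use $T^{1-q}\le T^{1-q/4}$ and the last sentence of Theorem 3.2. Its hypothesis, with a constant $\delta_u$, is part of their Assumption E.8.
- *The oracle constant.* It depends on the model constant $\delta_A$. Proposition B.1 shows that the original bound is false if its constant is required to be uniform in $A$, even under all the original assumptions.

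**Removing the covering number.** The proof is unchanged if the algorithm is run with $4$ in place of $N$. For fixed $n$, dual voting then has regret $O(T^{1-p}+T^{3/4}\gamma_T^{1/2}\log^{1/4}(T/\delta))$ and takes $O(T^{4p}\gamma_T^2\log(T/\delta))$ private votes.

## 4 Related Works

**Preferential BO.** The closest works are Adachi et al. (2025) and the single-agent analysis of Xu et al. (2024) on which it builds. We know of no other proof of the SBO theorem. We keep their optimism step, and the split into rounds with and without a private vote made by Adachi et al. For different single-agent algorithms, Pásztor et al. (2024) and Ben Yahmed et al. (2026) obtain faster rates. The former use self-normalized confidence sequences, and the latter use covering numbers and an eluder dimension. Our difference features correspond to the dueling kernel of Pásztor et al.

**Concentration.** Lemma A.1 and its $\cosh$ potential come from Pinelis (1994). Kim et al. (2022) use an inequality of this kind for generalized linear bandits. Bounding a linear process over an RKHS ball by a norm is familiar from Rademacher complexity (Bartlett and Mendelson, 2002). Expanding the logistic likelihood around the truth is also standard (see Lee et al., 2024). What we add is the observation that these elementary tools already suffice at the radius SBO uses, together with the sign arguments in Appendix A.3.

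**Other tools.** The determinant argument is the elliptical potential lemma (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011). Counting queries against a decaying width threshold comes from selective sampling (Cesa-Bianchi et al., 2009). The permutation formula for Gini aggregation is classical, and Busa-Fekete et al. (2017) use it for bandits.

## 5 Conclusion and Limitations

The SBO guarantees follow from one martingale bound, one Taylor expansion and one telescoping determinant. Like the original theorem, ours is conditional on Assumption 3.1, which is a restrictive hypothesis about the algorithm's trajectory. Remark B.2 shows that it cannot simply be dropped when $\rho<1$. The impossibility and graph-identification theorems of Adachi et al. are separate results, which we neither use nor reprove.

# Appendix

## A Proof of Theorem 3.2

### A.1 Known result

**Lemma A.1 (Azuma's inequality in Hilbert space; Pinelis, 1994).** *Let $d_1,d_2,\dots$ be martingale differences in a real Hilbert space with $\lVert d_j\rVert\le c$, and let $S_m=\sum_{j\le m}d_j$. For $r>0$,*
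$$\mathbb P(\lVert S_m\rVert\ge r)\le2e^{-r^2/(2mc^2)}.$$

*Proof.* Condition on the past before $d_j$, and put $s=\lVert S_{j-1}\rVert$. Then
$$\lVert S_j\rVert^2\le s^2+c^2+2\langle S_{j-1},d_j\rangle.$$
The right side lies in $[(s-c)^2,(s+c)^2]$, and its conditional mean is the midpoint. For $\theta>0$, the function $z\mapsto\cosh(\theta\sqrt z)$ has nonnegative Taylor coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by its chord gives
$$\mathbb E\big[\cosh(\theta\lVert S_j\rVert)\mid\text{past}\big]\le\tfrac12\cosh(\theta(s-c))+\tfrac12\cosh(\theta(s+c))=\cosh(\theta s)\cosh(\theta c).$$
Hence $\mathbb E\cosh(\theta\lVert S_m\rVert)\le\cosh^m(\theta c)\le e^{m\theta^2c^2/2}$. Apply Markov's inequality with $\theta=r/(mc^2)$. ∎

### A.2 Supporting result

Put $\mu=\sigma'(2L)$, $C_1=2\lambda L+4/\mu$ and $C=8(1+2/\lambda)C_1$.

**Lemma A.2 (Squared widths).** *Fix $f\in\{u,v\}$ and let $M=\lvert\mathcal Q^f\rvert$. With probability at least $1-\delta/2$, we have $f\in\mathcal B_t^f$ for all $t\le T$, and*
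$$\sum_{t\in\mathcal Q^f}(W_t^f)^2\le C\beta_M\Gamma_T.$$

*Proof.* **Noise.** Number the votes on $f$ consecutively. If the $j$th vote $y_j$ is taken in round $t$, put
$$\phi_{j,i}=k_i(x_t,\cdot)-k_i(x_{t-1},\cdot),\qquad d_j=\Big(\big[y_{j,i}-\sigma(\langle f_i,\phi_{j,i}\rangle)\big]\phi_{j,i}\Big)_{i\le n}\in\mathcal H.$$
If there is no $j$th vote, put $d_j=0$. Then $\langle g_i,\phi_{j,i}\rangle=(\Delta_tg)_i$, $\lVert\phi_{j,i}\rVert\le2$ and $\lVert d_j\rVert\le2\sqrt n$.

The pair and the decision to vote are fixed before the vote is drawn, so the $d_j$ are martingale differences. By Lemma A.1,
$$\sum_{m\ge1}\mathbb P\big(2L\sqrt n\,\lVert S_m\rVert\ge\beta_m\big)\le\sum_{m\ge1}2\exp\Big(-\frac{\beta_m^2}{32n^2L^2m}\Big)\le\sum_{m\ge1}2e^{-\Lambda_m}=\frac{2\delta}N\le\frac\delta2.\tag{3}$$
Assume that none of these events occurs. The rest of the proof is deterministic.

**Likelihood.** Suppose $m$ votes on $f$ precede round $t$. Let $g\in\mathcal B$ and $h=g-f$, so that $\lVert h\rVert\le2L\sqrt n$ and $\langle h,S_m\rangle\le\beta_m$. Every argument of $\psi$ lies in $[-2L,2L]$, where $\psi'=\sigma$ and $\psi''\ge\mu$. Taylor's theorem gives
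$$\ell_t^f(g)-\ell_t^f(f)\le\langle h,S_m\rangle-\frac\mu2E_m(h)\le\beta_m-\frac\mu2E_m(h),\qquad E_m(h):=\sum_{j\le m}\sum_i\langle h_i,\phi_{j,i}\rangle^2.\tag{4}$$
The right side is at most $\beta_m$ for every $g$, so $f\in\mathcal B_t^f$. If $g\in\mathcal B_t^f$, the left side is at least $-\beta_m$, so $E_m(h)\le4\beta_m/\mu$.

**One width.** We may assume $M\ge1$, so that $\beta_M\ge4nL$. Define
$$V_{j,i}=2\lambda I+\sum_{l\le j}\phi_{l,i}\otimes\phi_{l,i},\qquad z_{j,i}=\langle\phi_{j,i},V_{j-1,i}^{-1}\phi_{j,i}\rangle\le2/\lambda.$$
Let the $j$th vote be taken in round $t$, and let $h=g-f$ with $g\in\mathcal B_t^f$. Then
$$\sum_i\langle h_i,V_{j-1,i}h_i\rangle=2\lambda\lVert h\rVert^2+E_{j-1}(h)\le8\lambda nL^2+\frac{4\beta_M}\mu\le C_1\beta_M.$$
Cauchy–Schwarz gives $\langle h_i,\phi_{j,i}\rangle^2\le z_{j,i}\langle h_i,V_{j-1,i}h_i\rangle$. Summing over $i$, we get $\lVert\Delta_th\rVert^2\le C_1\beta_M\max_iz_{j,i}$. Since $\mathcal C_t^f\subseteq\mathcal B_t^f$, the triangle inequality yields
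$$(W_t^f)^2\le4C_1\beta_M\max_iz_{j,i}.\tag{5}$$

**Summation.** Fix $i$. Let $G$ be the Gram matrix of $\phi_{1,i},\dots,\phi_{M,i}$, and let $K$ be the matrix in the definition of $\gamma_T(k_i)$ for the same $M$ pairs. The inequality $\lVert\zeta-\zeta'\rVert^2\le2\lVert\zeta\rVert^2+2\lVert\zeta'\rVert^2$ gives $G\preceq2K$.

On the finite-dimensional span of these vectors, $\det V_{j,i}=(1+z_{j,i})\det V_{j-1,i}$. Therefore
$$\sum_{j\le M}\log(1+z_{j,i})=\log\det\Big(I+\frac G{2\lambda}\Big)\le\log\det\Big(I+\frac K\lambda\Big)\le2\gamma_T(k_i).$$
Since $z\le(1+z)\log(1+z)$, we get $\sum_jz_{j,i}\le2(1+2/\lambda)\gamma_T(k_i)$. Agents with the same kernel have the same $z_{j,i}$, so $\sum_j\max_iz_{j,i}\le2(1+2/\lambda)\Gamma_T$. Summing (5) over $j$ finishes the proof. ∎

### A.3 Main proof

With probability at least $1-\delta$, Lemma A.2 holds for both $u$ and $v$. We work on this event. By (2), $u\in\mathcal C_t^u$ and $v\in\mathcal C_t^v$ for all $t$. By Cauchy–Schwarz,
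$$\sum_{t\in\mathcal Q^f}W_t^f\le H_T\qquad\text{for }f\in\{u,v\}.\tag{6}$$

**Instantaneous regret.** The pair $(x^\star,u)$ is feasible in step 1 of the algorithm, so
$$\mathcal A[u(x^\star)]-\mathcal A[u(x_{t-1})]\le\mathcal A[\hat u_t(x_t)]-\mathcal A[\hat u_t(x_{t-1})].$$
Put $e_t=a_t+b_t=\Delta_t(\hat u_t-u)$, so that $\lVert e_t\rVert\le W_t^u$. Rearranging, and then using (1) and $\langle a_t,b_t\rangle\ge0$, we get
$$\begin{aligned}
r_t&\le\big(\mathcal A[\hat u_t(x_t)]-\mathcal A[u(x_t)]\big)+\big(\mathcal A[u(x_{t-1})]-\mathcal A[\hat u_t(x_{t-1})]\big)\\
&\le\lVert w\rVert\big(\lVert a_t\rVert+\lVert b_t\rVert\big)\le\sqrt2\,\lVert w\rVert\,\lVert e_t\rVert.
\end{aligned}\tag{7}$$
For the regret bounds, it remains to estimate $\sum_t\lVert e_t\rVert$.

**Case I: Private only.** Every round lies in $\mathcal Q^u$, so (6) gives $\sum_t\lVert e_t\rVert\le H_T$.

**Case II: Oracle.** Both $A\hat u_t$ and $Au$ lie in $\mathcal C_t^v$, so $\lVert Ae_t\rVert\le W_t^v$. Since $e_t\ge0$, each coordinate of $Ae_t$ is at least $\delta_A\sum_ie_{t,i}\ge\delta_A\lVert e_t\rVert$. Hence $\sqrt n\,\delta_A\lVert e_t\rVert\le W_t^v$. Every round lies in $\mathcal Q^v$, so (6) gives $\sum_t\lVert e_t\rVert\le H_T/(\sqrt n\,\delta_A)$.

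**Case III: Dual voting.** Every round lies in $\mathcal Q^v$, and $W_t^u\le W_t^v+t^{-p}$ for $t\notin\mathcal Q^u$. By (6),
$$\sum_t\lVert e_t\rVert\le\sum_{t\in\mathcal Q^u}W_t^u+\sum_{t\le T}W_t^v+\sum_{t\le T}t^{-p}\le2H_T+\frac{T^{1-p}}{1-p}.$$

**Private votes.** Only dual voting needs an argument. Suppose $M=\lvert\mathcal Q^u\rvert\ge1$. Every $t\in\mathcal Q^u$ has $W_t^u\ge\eta:=T^{-p}$. Since $M\le T$, we have $\beta_M\le(6L+3)n\sqrt{M\Lambda_T}$. Lemma A.2 now gives
$$M\eta^2\le C(6L+3)\,n\,\Gamma_T\sqrt{M\Lambda_T}.$$
Thus $M\le C'n^2\eta^{-4}\Gamma_T^2\Lambda_T$, with $C'=C^2(6L+3)^2$.

If $\lVert a_t-b_t\rVert\ge\delta_u$ for all $t$, then $W_t^u\ge\lVert a_t+b_t\rVert\ge\lVert a_t-b_t\rVert\ge\delta_u$. So we may take $\eta=\delta_u$ instead. This proves Theorem 3.2. ∎

## B Limits of the Statement

This appendix is not used in the proof above.

Assumption E.8 of Adachi et al. has three parts:

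- $\lVert a_t-b_t\rVert\ge\delta_u$;
- $\lVert a_t+b_t\rVert\le C_{L_2}\lVert a_t-b_t\rVert$;
- the rearrangements of $w$ induced by $a_t$ and $b_t$ differ in norm by at most $C_{L_1}\lVert a_t-b_t\rVert$.

Their constant is $L_{\mathcal A}=\sqrt n(\lVert w\rVert+2LC_{L_1}C_{L_2})$.

**Proposition B.1 (The oracle constant depends on the graph).** *Let $n=2$, $\rho=1$, $L=1$, $\mathcal X=\{-\frac13,\frac23\}$ and $k_i(x,x')=xx'$. For every $T\ge6$ there is an instance with a positive, invertible, row-stochastic $A$ on which the oracle scheme satisfies the following with probability at least $1-\delta$:*

- *$a_t,b_t>0$ for all $t$;*
- *Assumption E.8 holds with $\delta_u=\frac1{12}$, $C_{L_2}=3$ and $C_{L_1}=0$;*
- *$R_T\ge\frac14\lfloor T/2\rfloor$.*

In this setting $L_{\mathcal A}=1$, $N=O(T^2)$ and $\gamma_T=O(\log T)$. For fixed $\delta<\frac12$, an oracle bound uniform in $A$ would give $R_T=O((T\log T)^{3/4})$, which contradicts the proposition.

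*Proof.* Identify $g(x)=\theta x$ with $\theta\in[-1,1]^2$. Take conditionally independent votes and
$$u=(0,\tfrac12),\qquad A=\begin{pmatrix}1-\varepsilon&\varepsilon\\1-2\varepsilon&2\varepsilon\end{pmatrix}.$$
Then $\det A=\varepsilon$. The matrix is also identifiable among row-stochastic matrices, since $v_i=A_{i2}/2$.

Call a history *good* if $\ell_t^v(0)>\sup_{\mathcal B}\ell_t^v-\beta_{t-1}$ for $2\le t\le T$. If the votes were fair coins, (3) and (4) with $f=0$ would make the history good with probability at least $1-\delta/2$, whatever rule chose the options. The actual votes are within $O(T\varepsilon)$ of fair coins in total variation. So the history is good with probability at least $1-\delta$ when $\varepsilon$ is small.

Fix a good history and a round $t$. The set $\{s:(s,s)\in\mathcal B_t^v\}$ is an interval $[s_-,s_+]$ that does not depend on $\varepsilon$, and $s_-<0<s_+$. For $t\ge2$, concavity makes the likelihood constraint strict in its interior. For $t=1$ there is no likelihood constraint.

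As $\varepsilon\to0$, we have $A\theta\to(\theta_1,\theta_1)$ uniformly. Hence each $(s,\pm1)$ with $s_-<s<s_+$ eventually lies in $\mathcal C_t^u$. Also, all limit points of $\mathcal C_t^u$ lie in $[s_-,s_+]\times[-1,1]$. The maximizers of $\theta_1+\theta_2$ over $\mathcal C_t^u$ therefore tend to $(s_+,1)$, and the minimizers tend to $(s_-,-1)$.

There are finitely many histories, so one small $\varepsilon$ ensures the following on all good ones.

- Switching options has positive acquisition value, while staying has value zero. The algorithm therefore alternates, and loses $\frac14$ in every second round.
- Both coordinates of $h=\hat u_t-u$ have the sign of $x_t$, and $\lVert h\rVert\ge\frac14$. Thus $a_t=x_th$ and $b_t=-x_{t-1}h$ are positive, and $\lVert a_t+b_t\rVert=3\lVert a_t-b_t\rVert=\lVert h\rVert$.

Finally, the weights are equal, so $C_{L_1}=0$ is admissible. ∎

**Remark B.2 (The role of one-sided errors).** For $\rho=1$, the right side of the first line of (7) equals $w^\top e_t$. Table 1 then holds without Assumption 3.1, provided that in the oracle row $A$ is invertible and $\lVert A^{-1}\rVert$ replaces $1/(\sqrt n\,\delta_A)$.

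For $\rho<1$, some such assumption is necessary. Take two agents, $\mathcal X=\{0,1\}$, a Gaussian kernel and a small $c>0$. Let $u(0)=(0,0)$ and $u(1)=(c,-c)$, and let $u'=u-(c,-c)$ on $\mathcal X$. The two utilities have the same differences, so all public and private votes have the same law under both. For any sequence of options, the two regrets sum to $c(w_1-w_2)T$. Every algorithm therefore has regret at least $c(w_1-w_2)T/2$, with probability at least $\frac12$, under one of the two utilities.
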